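# Stochastic Wasserstein Gradient Flows Converge without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzetti, Balta, Liao-McPherson, and Dörfler showed that stochastic projected gradient descent over probability measures reaches a Wasserstein ball around the optimum when the objective is differentiable and strongly geodesically convex. We remove strong convexity. Under their noise model and with Robbins–Monro step sizes, the iterates converge to a minimizer in the 2-Wasserstein distance, almost surely and in mean square. No compactness, growth, or uniqueness assumption is needed, although the analogous statement in Hilbert spaces is false. We also bound the number of $\varepsilon$-fluctuations of the iterates by a polynomial in $1/\varepsilon$. In dimension two or higher, continuity can replace differentiability, and an explicit example shows that on the real line it cannot. The results apply to streaming estimation when the parameter is not identifiable.

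## 1. Introduction

An estimator that runs on streaming data is often asked to report its uncertainty along with its estimate. One way to do so is to maintain a probability measure over the parameters and update it by stochastic gradient steps in the Wasserstein space. Lanzetti et al. (2023) proposed such a scheme. For a differentiable, $\alpha$-geodesically convex objective with $\alpha>0$, step size $\tau$, and noise level $\sigma$, their main theorem bounds the asymptotic mean squared distance to the optimum by $\tau\sigma^2/\alpha$. They left the case $\alpha=0$ to future work. This case matters for uncertainty quantification, because their hypotheses force the optimum to be a Dirac measure (Proposition 3.1).

For $\alpha=0$, the known guarantees are mainly of two kinds. The first kind bounds the objective gap, as for averaged stochastic subgradient iterates (Sharrock and Nemeth, 2025) and accelerated methods (Nylöf et al., 2026). The second kind gives *weak* convergence of deterministic schemes. Naldi and Savaré (2021) proved it for gradient flows and the proximal point method, and Di Marino et al. (2025) for inexact and proximal gradient methods. Neither kind ensures that the covariance of the iterates approaches that of a minimizer, since a vanishing amount of mass can carry a fixed amount of variance to infinity.

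In Hilbert spaces, this gap cannot be closed. Convex gradient flows and proximal iterations may fail to converge in norm (Baillon, 1978; Güler, 1991), and norm convergence is usually enforced by regularization (Maulen-Soto et al., 2024).

We show that the Wasserstein space over $\mathbb R^d$ behaves better. Our starting point is the structure theory of Cavagnari et al. (2025, 2026) and Parker (2024), by which the proximal steps of a regular convex objective never move two particles apart. We deduce that proximal trajectories are precompact. We then show that the stochastic iterates track such trajectories over an infinite horizon.

The paper makes three contributions. First, we prove that the scheme converges in the Wasserstein distance without strong convexity, with non-asymptotic bounds on its fluctuations. To our knowledge, this convergence is new even without noise. Second, we show that the step size conditions are necessary, and that the result fails for nonsmooth objectives on the line. The latter example also shows that the weak convergence of Naldi and Savaré (2021) cannot be upgraded in general. Third, we treat streaming estimation without assuming an invertible process matrix.

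## 2. Background

This section fixes notation and collects standard facts; see Ambrosio et al. (2005) and Villani (2009). The proofs of our results are in Appendix A.

*Notation.* The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ denotes $L^2$ and operator norms. Throughout, $\Theta\subset\mathbb R^d$ is nonempty, closed, and convex, and $\mathcal P_2(\Theta)$ is the set of probability measures on $\Theta$ with finite second moment. We write $m_\mu$ for the mean of $\mu$ and $T_\#\mu$ for its pushforward by $T$. The symbol $K_d$ denotes constants that depend only on $d$.

*Wasserstein distance.* Let $W_2$ be the quadratic Wasserstein distance and $\Gamma_o(\mu,\nu)$ the set of optimal plans. The space $(\mathcal P_2(\Theta),W_2)$ is complete and separable, and a family with uniformly integrable second moments is relatively compact (Ambrosio et al., 2005, Proposition 7.1.5).

Every measure in $\mathcal P_2(\mathbb R^d)$ is the law of an element of $H:=L^2((0,1);\mathbb R^d)$, and
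$$W_2(\operatorname{law}X,\operatorname{law}U)=\inf_\pi\|X-U\circ\pi\|, \tag{1}$$
where $\pi$ ranges over the measure-preserving bijections of $(0,1)$, modulo null sets. This follows from Carmona and Delarue (2018, Lemma 5.23), by which two elements of $H$ with the same law can be matched arbitrarily well by such a bijection.

*Geodesic convexity.* A functional $J:\mathcal P_2(\Theta)\to\mathbb R$ is $\alpha$-geodesically convex if any $\mu,\nu$ admit $\gamma\in\Gamma_o(\mu,\nu)$ such that, for all $t\in[0,1]$,
$$J\big(((1-t)x+ty)_\#\gamma\big)\le(1-t)J(\mu)+tJ(\nu)-\tfrac\alpha2t(1-t)W_2(\mu,\nu)^2 .$$
For $\alpha=0$ we simply call $J$ geodesically convex.

*Wasserstein subgradients.* A field $g\in L^2(\mu;\mathbb R^d)$ is a subgradient of $J$ at $\mu$ if
$$J(\nu)-J(\mu)\ge\int\langle g(x),y-x\rangle\,d\gamma+o(W_2(\mu,\nu))$$
for $\nu\in\mathcal P_2(\Theta)$ and $\gamma\in\Gamma_o(\mu,\nu)$. It is a gradient if equality holds. We call $J$ Wasserstein differentiable if it has a gradient at every $\mu$; such a $J$ is continuous. If $J$ is $\alpha$-geodesically convex and $g$ is a subgradient at $\mu$, letting $t\downarrow0$ along the geodesic shows that every $\nu$ admits $\gamma\in\Gamma_o(\mu,\nu)$ with
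$$J(\nu)\ge J(\mu)+\int\langle g(x),y-x\rangle\,d\gamma+\tfrac\alpha2W_2(\mu,\nu)^2. \tag{2}$$

*Fluctuations.* For a sequence $(\mu_k)$ and $\varepsilon>0$, let $N_\varepsilon(\mu)$ be the supremum of all $m$ for which there are indices $k_1<l_1\le k_2<\dots\le k_m<l_m$ with $W_2(\mu_{k_i},\mu_{l_i})\ge\varepsilon$ for every $i$.

## 3. Stochastic Projected Gradient Descent without Strong Convexity

We minimize $J$ over $\mathcal P_2(\Theta)$ by the iteration of Lanzetti et al. (2023), with variable step sizes:
$$\mu_{k+1}=\big(\operatorname{proj}_\Theta\circ(\mathrm{Id}-\tau_k\xi_k)\big)_\#\mu_k,\qquad\mu_0\in\mathcal P_2(\Theta). \tag{3}$$
The gradient estimate $\xi_k(x)$ is a Borel function of $x$ and of data $\zeta_0,\dots,\zeta_k$ with values in a Polish space. We write $\mathbb E_k$ for integration against the conditional law of $\zeta_k$ given the past $\zeta_0,\dots,\zeta_{k-1}$.

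**Assumption 3.1 (Objective).** The functional $J:\mathcal P_2(\Theta)\to\mathbb R$ is geodesically convex and attains its minimum $J^*$ at some $\mu^*$. Moreover, either

(a) $J$ is Wasserstein differentiable, or

(b) $J$ is $W_2$-continuous and $\Theta$ is not contained in a line.

**Assumption 3.2 (Gradient estimates).** There are $\sigma,C\ge0$ such that, almost surely and for all $k$, the field $\mathbb E_k\xi_k$ is a subgradient of $J$ at $\mu_k$ and
$$\mathbb E_k\|\xi_k\|^2_{L^2(\mu_k)}\le\sigma^2+C\,(J(\mu_k)-J^*).$$

**Assumption 3.3 (Step sizes).** The steps are positive and bounded, $\sum_k\tau_k=\infty$, $\sum_k\sigma^2\tau_k^2<\infty$, and $C\bar\tau<2$, where $\bar\tau:=\sup_k\tau_k$.

Assumptions 3.1(a) and 3.2 are those of Lanzetti et al. (2023) with $\alpha=0$. In particular, the noise needs no regularity in $x$, so a single step may send a small amount of mass very far.

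### 3.1 Proximal Steps in the Wasserstein Space

The analysis compares (3) with a proximal scheme, which is never computed. Define the lift $F:H\to\mathbb R\cup\{+\infty\}$ by $F(X)=J(\operatorname{law}X)$ if $X\in\Theta$ almost everywhere, and $F(X)=+\infty$ otherwise.

**Proposition 3.1 (Convex lift).** *Let Assumption 3.1 hold. Then $F$ is convex and lower semicontinuous, and $J(\delta_{m_\mu})\le J(\mu)$ for all $\mu$. In particular, if $J$ is $\alpha$-geodesically convex with $\alpha>0$, its minimizer is a Dirac measure.*

For $\Theta=\mathbb R^d$, convexity of $F$ is due to Parker (2024) in case (a) and to Cavagnari et al. (2026) in case (b). We repeat their argument in the appendix to cover the constraint. It allows us to define
$$P_\tau X:=\operatorname*{arg\,min}_{Y\in H}\ F(Y)+\frac{\|Y-X\|^2}{2\tau},\qquad\operatorname{prox}_\tau(\operatorname{law}X):=\operatorname{law}(P_\tau X).$$

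**Proposition 3.2 (Proximal sequences).** *Let Assumption 3.1 hold.*

1) *The map $\operatorname{prox}_\tau$ is well defined and 1-Lipschitz. For $\mu,\nu\in\mathcal P_2(\Theta)$ and $\nu^+=\operatorname{prox}_\tau\nu$,*
$$W_2(\nu^+,\mu)^2\le W_2(\nu,\mu)^2+2\tau\,(J(\mu)-J(\nu^+)). \tag{4}$$

2) *For almost all $(u,u')$, we have $|P_\tau X(u)-P_\tau X(u')|\le|X(u)-X(u')|$.*

3) *Let $\nu_0\in\mathcal P_2(\Theta)$ and $\nu_{k+1}=\operatorname{prox}_{\tau_k}\nu_k$, with $\sum_k\tau_k=\infty$. Then $(\nu_k)$ converges in $W_2$ to a minimizer.*

4) *This sequence satisfies $N_\varepsilon(\nu)\le K_d\,(R(\nu_0)/\varepsilon)^5$, where*
$$R(\nu_0):=\max\Big\{W_2(\nu_0,\mu^*),\ \Big(\iint|x-x'|^4\,d\nu_0\,d\nu_0\Big)^{1/4}\Big\}.$$

Items 1) and 2) belong to the theory of law-invariant resolvents of Cavagnari et al. (2025, 2026). Items 3) and 4) are the long-time consequences that we draw from them.

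### 3.2 Convergence Analysis

The total effect of the noise is measured by
$$S:=\frac{2\sum_k\sigma^2\tau_k^2+C\bar\tau\,W_2(\mu_0,\mu^*)^2}{2-C\bar\tau}.$$

**Theorem 3.3 (Convergence).** *Let Assumptions 3.1–3.3 hold. Then there is a random minimizer $\mu_\infty$ of $J$ such that*
$$W_2(\mu_k,\mu_\infty)\to0\ \text{ almost surely},\qquad\mathbb E\,W_2(\mu_k,\mu_\infty)^2\to0. \tag{5}$$
*Moreover, the following hold for every $\varepsilon>0$.*

1) *Let $(\nu_k)$ be the deterministic proximal sequence with $\nu_0=\mu_0$, and let the minimizer $\nu_\infty$ be its limit. Then*
$$\sup_{k\le\infty}\mathbb E\,W_2(\mu_k,\nu_k)^2\le S,\qquad\mathbb P\Big(\sup_kW_2(\mu_k,\nu_k)>\varepsilon\Big)\le\frac S{\varepsilon^2}.$$

2) *If $\mu_0$ has a finite fourth moment, then with probability at least $1-16S/\varepsilon^2$,*
$$N_\varepsilon(\mu)\le K_d\,(R(\mu_0)/\varepsilon)^5 .$$

3) *If $\Theta$ has finite diameter $\Delta$, then*
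$$\mathbb E\,N_\varepsilon(\mu)\le K_d\,(\Delta/\varepsilon)^5\,(1+S/\varepsilon^2).$$

By (5), almost surely $J(\mu_k)\to J^*$ and $\int\varphi\,d\mu_k\to\int\varphi\,d\mu_\infty$ for every continuous $\varphi$ of at most quadratic growth. Thus means, covariances, and $L^2$ norms of Lipschitz functions converge exactly, whereas Lanzetti et al. (2023) control them up to a noise floor. Item 1) is the counterpart of their Wasserstein ball. It locates the selected minimizer, with a radius that does not involve $\alpha$.

No rate in (5) can be uniform in $J$: for $J(\mu)=c\int|x|^2d\mu$ with small $c$, exact gradient steps barely move over any fixed horizon. Items 2) and 3) give a uniform substitute. They limit how often the belief can be revised by $\varepsilon$, independently of the number of particles that represent it. Related quantitative results for stochastic algorithms on compact metric spaces appear in Neri et al. (2026). Our bounds do not use covering numbers of $\mathcal P_2(\Theta)$, which grow faster than any power of $1/\varepsilon$.

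When $\sigma=0$, Assumption 3.3 allows constant steps, so the next statement is immediate.

**Corollary 3.4 (Constant steps).** *Let Assumptions 3.1 and 3.2 hold with $\sigma=0$, and let $\tau_k=\tau>0$ with $C\tau<2$. Then (5) holds.*

For completeness, we record the exact form of the strongly convex estimate. Its proof is the classical one.

**Proposition 3.5 (Strongly convex case).** *Let Assumptions 3.1 and 3.2 hold, let $J$ be $\alpha$-geodesically convex with $\alpha>0$, and let $\tau_k=\tau>0$ with $C\tau\le2$. With $\lambda:=\max\{0,\,1-2\alpha\tau+\alpha C\tau^2/2\}$,*
$$\mathbb E\,W_2(\mu_k,\mu^*)^2\le\lambda^kW_2(\mu_0,\mu^*)^2+\frac{1-\lambda^k}{1-\lambda}\,\sigma^2\tau^2 .$$
*If $C\ge2\alpha$, there is an instance with equality for all $k$.*

In the range $\tau<\min\{1/\alpha,2/C\}$ of Lanzetti et al. (2023), $\lambda$ is strictly smaller than their factor $1-\alpha\tau$.

### 3.3 Sharpness of the Assumptions

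Neither summability condition can be dropped, even when the minimizer is unique and the gradient estimates are bounded in $L^2$.

**Proposition 3.6 (Step sizes).** *Let $\Theta=\mathbb R^d$, $J(\mu)=\int\sqrt{1+|x|^2}\,d\mu$, and $\tau_k\in(0,1]$. Suppose that $\sum_k\tau_k<\infty$ or $\sum_k\tau_k^2=\infty$. Then there are a compactly supported $\mu_0$ and unbiased gradient estimates with $\|\xi_k\|_{L^2(\mu_k)}\le2$ almost surely, such that $W_2(\mu_k,\delta_0)$ does not tend to zero in probability.*

The dimension condition in Assumption 3.1(b) cannot be dropped either.

**Theorem 3.7 (Failure on the line).** *Let $\Theta=\mathbb R$, $\tau_k\in(0,1]$, and $\sum_k\tau_k=\infty$. There are a 1-Lipschitz geodesically convex $J$ minimized at $\delta_0$, a compactly supported $\mu_0$, and deterministic subgradients $\xi_k$ satisfying Assumption 3.2 with $\sigma=0$ and $C=1$, such that*
$$\mu_k\to\delta_0\ \text{ narrowly},\qquad W_2(\mu_k,\delta_0)\ge1\ \text{ for all }k.$$
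*Moreover, $\mu_{k+1}$ minimizes $J+W_2(\cdot,\mu_k)^2/(2\tau_k)$, and the piecewise geodesic interpolation of $(\mu_k)$ is the gradient flow of $J$.*

Consequently, (5) holds for all continuous geodesically convex objectives on $\mathcal P_2(\mathbb R^d)$ that attain their minimum if and only if $d\ge2$.

As in the example of Baillon (1978), the trajectory follows a weakly null curve while losing only a summable amount of norm. The additional difficulty here is that it must consist of quantile functions.

## 4. Estimation with Streaming Data and Singular Models

Consider observations $y_k=A\theta^*+w_k$, where $\theta^*\in\Theta$ and $A$ is an arbitrary matrix with $d$ columns. Let
$$r(\mu,y):=\Big(\int|A\theta-y|^2d\mu(\theta)\Big)^{1/2}$$
be the prediction error of the belief $\mu$. For a tolerance $\bar r\ge0$, a weight $\rho\ge0$, and a matrix $B$, set
$$J(\mu):=\frac12\,\mathbb E\big[(r(\mu,y_0)-\bar r)_+^2\big]+\frac\rho2\int|B(\theta-m_\mu)|^2d\mu(\theta). \tag{6}$$
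The objective of Lanzetti et al. (2023) is the case where $\bar r=0$, $B=(1,\dots,1)$, and $A$ is invertible. For singular $A$ or $\bar r>0$, it need not be strongly convex. Each observation gives the gradient estimate
$$\xi_k(\theta)=\Big(1-\frac{\bar r}{r(\mu_k,y_k)}\Big)_+A^\top(A\theta-y_k)+\rho B^\top B(\theta-m_{\mu_k}), \tag{7}$$
where the first term is zero if $r(\mu_k,y_k)=0$.

**Assumption 4.1 (Noise).** The $w_k$ are i.i.d., centered, and square integrable. If $\bar r>0$, their law is also symmetric.

**Corollary 4.1 (Convergence of the belief).** *Let Assumption 4.1 hold and set $L:=\|A\|^2+\rho\|B\|^2$. Suppose that $\sum_k\tau_k=\infty$, $\sum_k\tau_k^2<\infty$, and $L\bar\tau<1$. Then Theorem 3.3 applies to (6) and (7) with $C=2L$ and $\sigma^2=L\,\mathbb E|w_0|^2$. If $\bar r=0$, the limit $\mu_\infty$ is almost surely concentrated on $\{\theta\in\Theta:A\theta=A\theta^*\}$.*

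The belief and its covariance therefore settle even when the data cannot identify $\theta^*$. The limit need not be a Dirac measure. For example, if $\Theta=\mathbb R^d$ and $\rho=0$, the marginal of $\mu_0$ on $\ker A$ is preserved.

## 5. Conclusions

Stochastic projected Wasserstein gradient descent converges in the Wasserstein distance for every differentiable geodesically convex objective that has a minimizer. In dimension two or higher, continuity suffices. The reason is that convexity and invariance under relabeling of particles together prevent variance from escaping to infinity. We do not claim that the exponents in the fluctuation bounds are optimal, and discontinuous objectives such as entropies are not covered.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

We may assume that $\Theta$ is not a point. The domain of $F$ is closed and convex, and $F$ is continuous on it. Hence $F$ is lower semicontinuous.

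For $x,y\in\Theta^N$, put
$$x(t)=(1-t)x+ty,\qquad\mu^t=\frac1N\sum_i\delta_{x_i(t)},\qquad\phi(t)=J(\mu^t).$$
Fix $t_0$. For $t$ near $t_0$, the unique atom of $\mu^{t_0}$ nearest to $x_i(t)$ is $x_i(t_0)$. Matching equal indices is therefore the unique optimal plan between $\mu^{t_0}$ and $\mu^t$. If the points $x_i(t_0)$ are distinct, the same is true between $\mu^s$ and $\mu^t$ for all $s,t$ near $t_0$, and so $\phi$ is convex near $t_0$.

In case (b), there is a dense set of $(x,y)$ for which $x_i-x_j$ and $y_i-y_j$ are linearly independent whenever $i\ne j$. For these, no two particles ever collide, so $\phi$ is convex.

In case (a), take $x$ with distinct entries. There are finitely many collision times, and $\phi$ is convex between them. By the optimality just noted, $\phi$ is differentiable at every $t_0$. Hence $\phi$ is convex.

In both cases, continuity extends the conclusion to all $x,y$. The $\Theta$-valued step functions on dyadic partitions are dense in the domain of $F$, so $F$ is convex.

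Averaging $x\in\Theta^N$ over all permutations gives $J(\delta_{m_\mu})\le J(\mu)$ for empirical measures, and by continuity for all $\mu$. If $\alpha>0$, the minimizer is unique, so $\mu^*=\delta_{m_{\mu^*}}$. ∎

### A.2 Proof of Proposition 3.2

*Item 1).* The map $P_\tau$ is nonexpansive on $H$, and $P_\tau(U\circ\pi)=(P_\tau U)\circ\pi$ because $F(U\circ\pi)=F(U)$. By (1), $\operatorname{prox}_\tau$ is well defined and 1-Lipschitz. With $Y=P_\tau X$, we have $p:=(X-Y)/\tau\in\partial F(Y)$. Expanding the square gives
$$\|Y-U\|^2\le\|X-U\|^2+2\tau\,(F(U)-F(Y))\qquad\text{for all }U\in H. \tag{A.1}$$
Replacing $U$ by $U\circ\pi$ and using (1) yields (4).

*Item 2).* Let $\pi$ exchange two disjoint intervals $I$ and $I+h$ by translation. Since $F(Y\circ\pi)=F(Y)$,
$$0\le\langle p,Y-Y\circ\pi\rangle=\int_I\langle p(u+h)-p(u),\,Y(u+h)-Y(u)\rangle\,du .$$
By Lebesgue differentiation and Fubini's theorem, $\langle p(u)-p(u'),Y(u)-Y(u')\rangle\ge0$ for almost all $(u,u')$. As $X=Y+\tau p$, this gives
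$$|Y(u)-Y(u')|^2\le\langle X(u)-X(u'),\,Y(u)-Y(u')\rangle,$$
and the claim follows from the Cauchy–Schwarz inequality.

*Item 3).* Let $Y_0$ have law $\nu_0$ and set $Y_{k+1}=P_{\tau_k}Y_k$. The values $J(\nu_k)=F(Y_k)$ are nonincreasing. By (4) with $\mu=\mu^*$, the distances $W_2(\nu_k,\mu^*)$ are nonincreasing and $\sum_k\tau_k(J(\nu_{k+1})-J^*)<\infty$. Thus the means $m_{\nu_k}$ are bounded and $J(\nu_k)\to J^*$.

By item 2), for almost every $u$,
$$|Y_k(u)|\le\sup_j|m_{\nu_j}|+\int_0^1|Y_0(u)-Y_0(u')|\,du' .$$
The right side is square integrable and independent of $k$. Hence $(\nu_k)$ has a $W_2$-cluster point $\nu_\infty$, which is a minimizer by continuity. By (4), $W_2(\nu_k,\nu_\infty)$ is nonincreasing, so it tends to zero.

*Item 4).* Assume $R:=R(\nu_0)<\infty$. The proof has three steps.

*Step 1: Separation and angles.* If $U$ has law $\mu^*$, then $\|Y_k-U\|$ is nonincreasing by (A.1). By (1), the set $\{Y_k\}$ therefore has diameter at most $2R$, and we may assume $\varepsilon\le2R$. Taking $U=Y_l$ in (A.1) shows that
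$$\|Y_j-Y_l\|\le\|Y_i-Y_l\|\qquad\text{for }i\le j\le l. \tag{A.2}$$

Given $m$ fluctuations $(k_i,l_i)$, set $X_i=Y_{k_i}$. For $i<j$, (A.2) gives
$$\varepsilon\le\|X_i-Y_{l_i}\|\le\|X_i-X_j\|+\|Y_{l_i}-X_j\|\le2\|X_i-X_j\|.$$
Using (A.2) again, we obtain
$$\|X_j-X_i\|\ge\varepsilon/2,\qquad\langle X_j-X_i,X_l-X_i\rangle\ge0\qquad\text{for }i<j\le l. \tag{A.3}$$

*Step 2: The points lie near a few subspaces of low dimension.* Let $Q_i(u,u')=|X_i(u)-X_i(u')|^2$ and $\beta_i=\|Q_i\|^2$. By item 2), $0\le Q_j\le Q_i$ for $i\le j$, and $\beta_i\in[0,R^4]$. Hence $\|Q_i-Q_j\|^2\le\beta_i-\beta_j$.

Let $V_i\subset H$ be the space of affine functions of $X_i$. Its dimension is at most $n:=d(d+1)$. Let $f$ be any of the $d$ coordinates of the component of $X_j$ orthogonal to $V_i$. Then
$$\int f=0,\qquad\int fX_i=0,\qquad\Big|\int fX_j\Big|\ge\|f\|^2 .$$
Expanding the squares in $Q_i$ and $Q_j$ gives
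$$2\|f\|^4\le2\Big|\int fX_j\Big|^2=\iint(Q_i-Q_j)(u,u')f(u)f(u')\,du\,du'\le\sqrt{\beta_i-\beta_j}\;\|f\|^2 .$$
Summing over the coordinates, $\operatorname{dist}(X_j,V_i)^2\le\frac d2\sqrt{\beta_i-\beta_j}$.

Set $\kappa=(2n+2)^{-1/2}$ and $\eta=\kappa\varepsilon/8$. Cut $[0,R^4]$ into intervals of length at most $4\eta^4/d^2$, and group the indices according to the interval containing $\beta_i$. This gives at most $1+d^2R^4/(4\eta^4)$ groups. Within a group, every $X_j$ is within $\eta$ of the space $V$ associated with the group's first index.

*Step 3: Each group is small.* We use a perturbed form of the length argument for self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015). All indices now belong to one group. Let $z_j$ be the projection of $X_j$ onto $V$. By (A.3), for $i<j\le l$,
$$\|z_j-z_i\|\ge\varepsilon/2-2\eta\ge\varepsilon/4,\qquad\langle z_j-z_i,z_l-z_i\rangle\ge-4\eta^2 .$$

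Fix an index $i$ other than the last. The unit vectors $e_j=(z_j-z_i)/\|z_j-z_i\|$, $j>i$, have pairwise inner products at least $-\kappa^2$. Let $w$ be the point of least norm in their convex hull. By Carathéodory's theorem, $w$ is a convex combination of at most $n+1$ of them, so
$$\|w\|^2\ge\frac1{n+1}-\kappa^2=\kappa^2 .$$
Minimality gives $\langle w,e_j\rangle\ge\|w\|^2$, and hence $\langle w/\|w\|,e_j\rangle\ge\kappa$ for all $j>i$.

Fix a $\kappa/2$-net of the unit sphere of $V$ with at most $(1+4/\kappa)^n$ points. Let $w_i$ be a net point nearest to $w/\|w\|$. Then
$$\langle w_i,z_j-z_i\rangle\ge\frac\kappa2\cdot\frac\varepsilon4=\eta\qquad\text{for all }j>i .$$
Since $\{z_j\}$ has diameter at most $2R$, each net point is chosen by at most $1+2R/\eta$ indices. Altogether,
$$m\le\Big(1+\frac{d^2R^4}{4\eta^4}\Big)\Big(1+\Big(1+\frac4\kappa\Big)^n\Big(1+\frac{2R}\eta\Big)\Big)\le K_d\Big(\frac R\varepsilon\Big)^5. \qquad∎$$

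### A.3 Proof of Theorem 3.3

*One step.* We begin with the coupling estimate of Lanzetti et al. (2023), applied to a general comparison measure. Put $v_k=\tau_k^2\,\mathbb E_k\|\xi_k\|^2_{L^2(\mu_k)}$. Let $J$ be $\alpha$-geodesically convex with $\alpha\ge0$, and let $\nu\in\mathcal P_2(\Theta)$ depend only on $\zeta_0,\dots,\zeta_{k-1}$. Fix these data and choose $\gamma\in\Gamma_o(\mu_k,\nu)$ as in (2). The projection is nonexpansive and fixes $\Theta$, so
$$W_2(\mu_{k+1},\nu)^2\le\int|x-\tau_k\xi_k(x)-y|^2\,d\gamma .$$
Expanding the square, applying $\mathbb E_k$, and using (2), we get
$$\mathbb E_kW_2(\mu_{k+1},\nu)^2\le(1-\alpha\tau_k)W_2(\mu_k,\nu)^2+2\tau_k(J(\nu)-J(\mu_k))+v_k. \tag{A.4}$$
In the rest of this proof, $\alpha=0$.

*Total noise.* With $\nu=\mu^*$ and Assumption 3.2, (A.4) gives
$$\mathbb E_kW_2(\mu_{k+1},\mu^*)^2+(2-C\bar\tau)\,\tau_k(J(\mu_k)-J^*)\le W_2(\mu_k,\mu^*)^2+\sigma^2\tau_k^2 .$$
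All terms are nonnegative. Taking expectations and summing shows that $\mathbb E\,W_2(\mu_k,\mu^*)^2$ is bounded and that
$$\sum_k\tau_k\,\mathbb E(J(\mu_k)-J^*)\le\frac{W_2(\mu_0,\mu^*)^2+\sum_k\sigma^2\tau_k^2}{2-C\bar\tau}.$$
By Assumption 3.2, $\sum_k\mathbb E v_k\le S$. In particular, $S_n:=\sum_{k\ge n}\mathbb E v_k\to0$.

*Tracking.* Let $\nu$ depend only on $\zeta_0,\dots,\zeta_{k-1}$, and let $\nu^+=\operatorname{prox}_{\tau_k}\nu$. Apply (A.4) with comparison measure $\nu^+$, and then (4) with $\mu=\mu_k$. The objective values cancel, which leaves
$$\mathbb E_kW_2(\mu_{k+1},\nu^+)^2\le W_2(\mu_k,\nu)^2+v_k. \tag{A.5}$$

For each $n$, define $\nu^n_n=\mu_n$ and $\nu^n_{k+1}=\operatorname{prox}_{\tau_k}\nu^n_k$ for $k\ge n$. By (A.5), the process $W_2(\mu_k,\nu_k^n)^2-\sum_{j=n}^{k-1}v_j$ is a supermartingale starting at zero. Taking expectations at a fixed time, and then stopping when the distance first exceeds $\varepsilon$, gives
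$$\mathbb E\,W_2(\mu_k,\nu^n_k)^2\le S_n,\qquad\mathbb P\Big(\sup_{k\ge n}W_2(\mu_k,\nu_k^n)>\varepsilon\Big)\le\frac{S_n}{\varepsilon^2}. \tag{A.6}$$

*Convergence.* We use a stochastic version of the almost-orbit argument (see Peypouquet and Sorin, 2010). By Proposition 3.2, for every realization, $\nu^n_k$ converges to a minimizer $\nu^n_\infty$. Hence, for all $n$ and $\varepsilon$,
$$\mathbb P\Big(\limsup_{k,l\to\infty}W_2(\mu_k,\mu_l)>2\varepsilon\Big)\le\frac{S_n}{\varepsilon^2}.$$
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ shows that $(\mu_k)$ is almost surely Cauchy. Let $\mu_\infty$ be its limit.

By Fatou's lemma, $\mathbb E\,W_2(\mu_\infty,\nu_\infty^n)^2\le S_n\to0$. The set of minimizers is closed, so it almost surely contains $\mu_\infty$. Furthermore, for $k\ge n$,
$$\big(\mathbb E\,W_2(\mu_k,\mu_\infty)^2\big)^{1/2}\le2\sqrt{S_n}+\big(\mathbb E\,W_2(\nu^n_k,\nu^n_\infty)^2\big)^{1/2}.$$
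Since $W_2(\nu_k^n,\nu^n_\infty)\le2W_2(\mu_n,\mu^*)$, the last term vanishes as $k\to\infty$ by dominated convergence. Letting $n\to\infty$ proves (5). The case $n=0$ of these estimates is item 1).

*Item 2).* With probability at least $1-16S/\varepsilon^2$, we have $W_2(\mu_k,\nu_k^0)\le\varepsilon/4$ for all $k$. On this event, $N_\varepsilon(\mu)\le N_{\varepsilon/2}(\nu^0)$, and Proposition 3.2 applies.

*Item 3).* We may assume $\varepsilon\le\Delta$. Start from $\tilde\nu_0=\mu_0$. Set $\tilde\nu_{k+1}=\operatorname{prox}_{\tau_k}\tilde\nu_k$ if this measure is within $\varepsilon/4$ of $\mu_{k+1}$. Otherwise, set $\tilde\nu_{k+1}=\mu_{k+1}$ and call $k+1$ a restart. By (A.5),
$$\mathbb E\,W_2(\mu_{k+1},\tilde\nu_{k+1})^2+\frac{\varepsilon^2}{16}\,\mathbb P(k+1\text{ is a restart})\le\mathbb E\,W_2(\mu_k,\tilde\nu_k)^2+\mathbb E v_k .$$
The number $M$ of restarts therefore satisfies $\mathbb EM\le16S/\varepsilon^2$.

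In any family of $\varepsilon$-fluctuations of $(\mu_k)$, at most $M$ of the intervals $(k_i,l_i]$ contain a restart. Each of the others is an $\varepsilon/2$-fluctuation of one of $M+1$ proximal sequences, all with $R\le\Delta$. Thus
$$N_\varepsilon(\mu)\le M+(M+1)K_d(2\Delta/\varepsilon)^5,$$
and taking expectations finishes the proof. ∎

### A.4 Proof of Proposition 3.5

Convexity along a geodesic from $\mu^*$ to $\mu$, with $t\downarrow0$, gives $J(\mu)-J^*\ge\frac\alpha2W_2(\mu,\mu^*)^2$. By (A.4) and Assumption 3.2,
$$\begin{aligned}\mathbb E_kW_2(\mu_{k+1},\mu^*)^2&\le(1-\alpha\tau)W_2(\mu_k,\mu^*)^2-\tau(2-C\tau)(J(\mu_k)-J^*)+\sigma^2\tau^2\\&\le\lambda\,W_2(\mu_k,\mu^*)^2+\sigma^2\tau^2 .\end{aligned}$$
Iterating gives the bound.

For equality, take $\Theta=\mathbb R^d$, $J(\mu)=\frac\alpha2\int|x|^2d\mu$, and
$$\xi_k(x)=\big(\alpha+\chi_k\sqrt{\alpha C/2-\alpha^2}\big)x+\sigma\chi_k'e,$$
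where $e$ is a unit vector and the $\chi_k,\chi'_k$ are independent uniform signs. Then $\mu^*=\delta_0$, Assumption 3.2 holds with equality, and $1-2\alpha\tau+\alpha C\tau^2/2\ge(1-\alpha\tau)^2\ge0$. Each inequality above is therefore an equality. ∎

### A.5 Proof of Proposition 3.6

All measures below lie on one coordinate axis, so we take $d=1$. Let $V(x)=\sqrt{1+x^2}$. Then $|V'|\le1$, and $x\mapsto x-\tau_kV'(x)$ is strictly increasing.

If $\sum_k\tau_k<\infty$, take exact gradients and $\mu_0=\delta_x$ with $x>\sum_k\tau_k$. The iterates stay bounded away from $\delta_0$.

If $\sum_k\tau_k^2=\infty$, choose $0=n_0<n_1<\cdots$ such that the blocks $I_j=[n_{j-1},n_j)$ satisfy $\sum_{k\in I_j}\tau_k^2\ge j$. For each $j\ge1$, give $\mu_0$ an atom of mass $b_j=2^{-j}(1+n_j)^{-2}$ at $1/j$, and place the remaining mass at $0$. Let $x_{j,k}$ be the position of atom $j$ at time $k$. For $k\in I_j$, set
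$$\xi_k=V'+\zeta_k\,b_j^{-1/2}\,\mathbf 1_{\{x_{j,k}\}},$$
where the $\zeta_k$ are independent and uniform on $[-1,1]$.

The drift map is injective and $\zeta_k$ has a density, so the atoms almost surely remain distinct. Hence $\xi_k$ is unbiased and $\|\xi_k\|_{L^2(\mu_k)}\le2$. Up to time $n_j$, the drift moves atom $j$ by at most $n_j$, so
$$W_2(\mu_{n_j},\delta_0)\ge\sqrt{b_j}\,|x_{j,n_j}|\ge\Big|\sum_{k\in I_j}\tau_k\zeta_k\Big|-1 .$$
The summands are bounded and the variance of the sum diverges. By Lindeberg's central limit theorem, the right side tends to infinity in probability. ∎

### A.6 Proof of Theorem 3.7

Let $q_\mu\in L^2(0,1)$ be the quantile function of $\mu$. The unique optimal plan between $\mu$ and $\nu$ is the law of $(q_\mu,q_\nu)$. Thus $\mu\mapsto q_\mu$ is an isometry that maps geodesics to segments.

For $s>2$, define
$$f_s(u)=e^s\,u^{(e^{2s}-1)/2},\qquad a(s)=\exp(-e^s).$$
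Each $f_s$ is bounded and strictly increasing, and $f_s\to0$ pointwise on $(0,1)$ as $s\to\infty$. Direct integration gives $\langle f_s,f_t\rangle=\operatorname{sech}(s-t)$.

*Step 1: The trajectory.* We construct $s_k\uparrow\infty$ and $r_k\in[1,2]$ such that
$$q_k:=r_kf_{s_k},\qquad p_k:=(q_k-q_{k+1})/\tau_k,\qquad a_k:=a(s_k)$$
satisfy
$$\langle p_k,f_{s_k}\rangle=a_k,\qquad\langle p_k,f_{s_{k+1}}\rangle=a_{k+1}. \tag{A.7}$$

Start with $s_0=3$ and $r_0=2$. Given $s_k\ge3$ and $r_k\in[1,2]$, consider the equation
$$r_k\tanh^2h=\tau_k\big(a_k-a(s_k+h)\operatorname{sech}h\big). \tag{A.8}$$
As $h\downarrow0$, the left side is of order $h^2$, while the right side is positive and of order $h$. At $h=e^{-s_k}$, the left side is at least $e^{-2s_k}/2>a_k$, so it exceeds the right side. Hence there is a root $h_k\in(0,e^{-s_k})$. Set
$$s_{k+1}=s_k+h_k,\qquad c_k=\operatorname{sech}h_k,\qquad r_{k+1}=c_kr_k-\tau_ka_{k+1}.$$
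Then $c_kr_k-r_{k+1}=\tau_ka_{k+1}$, and (A.8) gives $r_k-c_kr_{k+1}=\tau_ka_k$. These two identities are (A.7). Their sum is $(1+c_k)(r_k-r_{k+1})=\tau_k(a_k+a_{k+1})$, so
$$\tau_ka_k/2\le r_k-r_{k+1}\le2\tau_ka_k. \tag{A.9}$$

Since $e^{s_k}h_k\le1$, we have $a_{k+1}/a_k\le\exp(-e^{s_k}h_k)\le1-e^{s_k}h_k/2$. The left side of (A.8) is at most $2h_k^2$, so $\tau_ka_k\le4h_ke^{-s_k}$. Therefore
$$r_k-r_{k+1}\le8h_ke^{-s_k}\le16\,(e^{-s_k}-e^{-s_{k+1}}).$$
Summing gives $r_{k+1}\ge2-16e^{-3}>1$, which closes the induction. By (A.9), $\sum_k\tau_ka_k\le2$. As $\sum_k\tau_k=\infty$, this forces $s_k\to\infty$.

*Step 2: Size of $p_k$.* Expand $p_k$ in the orthogonal vectors $f_{s_k}\pm f_{s_{k+1}}$. We have $1-c_k\ge h_k^2/3$, and $a_k-a_{k+1}\le h_ke^{s_k}a_k$ because $|a'|$ is decreasing. Hence
$$\|p_k\|^2=\frac{(a_k+a_{k+1})^2}{2(1+c_k)}+\frac{(a_k-a_{k+1})^2}{2(1-c_k)}\le2e^{2s_k}a_k^2\le a_k\le1. \tag{A.10}$$

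*Step 3: A supporting inequality.* We claim that
$$\langle p_k,f_s\rangle\le a(s)\qquad\text{for all }s>2\text{ outside }(s_k,s_{k+1}). \tag{A.11}$$
Write
$$\langle p_k,f_s\rangle=\frac{D(s)}{\tau_k\cosh(s-s_k)\cosh(s-s_{k+1})},\qquad D(s)=r_k\cosh(s-s_{k+1})-r_{k+1}\cosh(s-s_k).$$
Since $D''=D$ and $D\not\equiv0$, the function $D$ has at most one zero. Thus $I=\{s>2:D(s)>0\}$ is an interval containing $s_k$ and $s_{k+1}$. Outside $I$, the claim is trivial.

On $I$, let $\psi(s)=\log(\langle p_k,f_s\rangle/a(s))$. Then
$$\psi'=\frac{D'}D-\tanh(s-s_k)-\tanh(s-s_{k+1})+e^s,\qquad\psi''\le1-\Big(\frac{D'}D\Big)^2+e^s .$$
At a critical point, $|D'/D|\ge e^s-2$, and so $\psi''\le1+e^s-(e^s-2)^2<0$. Hence $\psi$ has no local minimum.

By (A.7), $\psi(s_k)=\psi(s_{k+1})=0$. If $\psi(s)>0$ for some $s>s_{k+1}$, then $\psi$ would attain its minimum over $[s_k,s]$ at an interior point, which is impossible. The case $s<s_k$ is symmetric. This proves (A.11).

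*Step 4: The objective.* Define
$$G(q)=\max\Big\{0,\ \sup_j\langle p_j,q\rangle\Big\},\qquad J(\mu)=G(q_\mu).$$
Then $J$ is geodesically convex, 1-Lipschitz by (A.10), and minimized at $\delta_0$ with $J^*=0$. By (A.7) and (A.11),
$$G(q_k)=r_ka_k=\langle p_k,q_k\rangle,\qquad G(q_{k+1})=\langle p_k,q_{k+1}\rangle .$$
Since $G$ is convex and $G\ge\langle p_k,\cdot\rangle$, it follows that $p_k\in\partial G(q)$ for every $q$ on the segment $[q_k,q_{k+1}]$.

Let $\mu_k=\operatorname{law}q_k$ and $\xi_k=p_k\circ q_k^{-1}$. For $\gamma\in\Gamma_o(\mu_k,\nu)$,
$$\int\xi_k(x)(y-x)\,d\gamma=\langle p_k,q_\nu-q_k\rangle\le J(\nu)-J(\mu_k),$$
so $\xi_k$ is a subgradient. By (A.10), $\|\xi_k\|_{L^2(\mu_k)}^2\le a_k\le J(\mu_k)$, which is Assumption 3.2 with $\sigma=0$ and $C=1$. Since $(\mathrm{Id}-\tau_k\xi_k)\circ q_k=q_{k+1}$, the sequence solves (3). As $q_k\to0$ pointwise, $\mu_k\to\delta_0$ narrowly, whereas $W_2(\mu_k,\delta_0)=r_k\ge1$.

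Finally, $p_k\in\partial G(q_{k+1})$ means that $q_{k+1}$ minimizes $G+\|\cdot-q_k\|^2/(2\tau_k)$. The path that traverses each segment $[q_k,q_{k+1}]$ in time $\tau_k$ solves $\dot q\in-\partial G(q)$ and consists of quantile functions. The isometry carries the minimizing property and the evolution variational inequality of this path to $\mathcal P_2(\mathbb R)$. ∎

### A.7 Proof of Corollary 4.1

Let $\mathcal B$ be the closed ball of radius $\bar r$ around the origin in $L^2$. For an observation $y$, define on $H$
$$f_y(X)=\tfrac12\operatorname{dist}(AX-y,\mathcal B)^2+\tfrac\rho2\Big\|B\Big(X-\int X\Big)\Big\|^2 .$$
This function is convex and nonnegative. Its gradient is $L$-Lipschitz and equals the field (7) composed with $X$. Since $J(\operatorname{law}X)=\mathbb Ef_{y_0}(X)$, realizing optimal plans as pairs in $H$ shows that $J$ is geodesically convex and Wasserstein differentiable, and that (7) is unbiased.

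By convexity of the lift, as in Section A.1, $J(\mu)\ge J(\delta_{m_\mu})$. The function $\theta\mapsto J(\delta_{\theta^*+\theta})$ is convex on $\mathbb R^d$, and it is even by Assumption 4.1. Hence $\delta_{\theta^*}$ is a minimizer, and $J^*\le\frac12\mathbb E|w_0|^2$.

A nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla f_y\|^2\le2Lf_y$. Therefore
$$\mathbb E_k\|\xi_k\|_{L^2(\mu_k)}^2\le2LJ(\mu_k)\le L\,\mathbb E|w_0|^2+2L(J(\mu_k)-J^*),$$
and Theorem 3.3 applies. If $\bar r=0$, then $J(\mu)-J^*\ge\frac12\int|A(\theta-\theta^*)|^2d\mu$, which gives the last claim. ∎
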